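# ON THE AMPLIFICATION OF FREQUENCIES IN FINITE LEARNING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A frequency learner receives $n$ recursive functions at once and must, after finitely many steps, name correct programs for $m$ of them. We study how many errors are unavoidable when it is replaced by a learner for $k$ functions. We show that this number is computable, which solves the inclusion problem for the model of Kinber, Smith, Velauthapillai, and Wiehagen. We then show that, as a function of $k$, it is linear, lies between two fractional powers of $k$, has order $\log k/\log\log k$, or is bounded. The borders between these four cases are determined exactly. In particular, a frequency can be amplified to one arbitrarily close to 1 if and only if it exceeds $1/2$. For the learning of minimal programs, we show that the limit of amplification is $1/\lfloor n/m\rfloor$.

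*Keywords:* frequency computations; inductive inference; finite learning; inclusion problem; infinite games

## 1. Introduction

Rose [1] proposed frequency computation as a deterministic counterpart of probabilistic computation. An algorithm is given $n$ inputs and must be right on $m$ of them. The basic theorem is due to Trakhtenbrot [2]: a function computable with frequency $m/n>1/2$ is recursive.

Kinber, Smith, Velauthapillai, and Wiehagen [3] combined this idea with Gold's [4] finite learning. We denote the resulting learning types by $FIN^{(m,n)}$. Trakhtenbrot's theorem fails for them, since a single permitted error already increases the learning power. Kucevalovs, Krasts, Freivalds, and Zeugmann [5] compared frequency with probability and advice. They exhibited a class whose minimal programs are learnable with every frequency $(n-1,n)$, but not deterministically. So errors cannot be removed. We ask whether they can be made rare, and how rare.

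This is a quantitative form of the *inclusion problem*: for which parameters does $FIN^{(m,n)}\subseteq FIN^{(h,k)}$ hold? Kummer and Stephan [6] approached this problem through finite games. Their games decide it for Popperian learners, whose programs are always total, and they yield noninclusions for unrestricted learners. To our knowledge, the unrestricted problem has remained open, and no inclusion with $h/k>m/n$ was known for it.

Let $E_{m,n}(k)$ be the least $b$ such that $FIN^{(m,n)}\subseteq FIN^{(k-b,k)}$. We prove that it is computable from $m,n,k$ (Theorem 2). Our main result (Theorem 4) is the following classification. Here $m\ge1$, $d=n-m\ge1$, and $\mathrm e$ is Euler's number.

| Range of $n$ | $E_{m,n}(k)$ |
|---|---|
| $n\le 2d$ | $\Theta(k)$ |
| $2d<n<(d+1)(d+2)/2$ | $\Omega(\sqrt k)$ and $O(k^{1-1/d})$ |
| $(d+1)(d+2)/2\le n<\lfloor \mathrm e\,(d+1)!\rfloor-1$ | $\Theta(\log k/\log\log k)$ |
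| $n\ge\lfloor \mathrm e\,(d+1)!\rfloor-1$ | $O(1)$ |

Thus Trakhtenbrot's threshold survives as the threshold for amplification towards 1. Probability behaves differently, since Freivalds [7] showed that a success probability of $2/3$ cannot in general be raised at all (cf. [8]). Moreover, the ratio $m/n$ does not determine the growth. The pairs $(3,4)$, $(6,8)$, and $(15,20)$ belong to three different rows.

We use several known ideas. Functions that encode programs for their predecessors occur in [5, Theorem 6] and [6]. Kummer and Ott [9] solved enumeration games by reducing them to the theorem of Büchi and Landweber [10], although related games are undecidable [11]. Our reduction passes between dense and discrete orders, a difficulty also met in register games [12]. The rank in Theorem 3 is in the spirit of Littlestone [13], and the counting in Theorem 4 resembles the counting of shattered sets in [14].

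## 2. Notations and Definitions

We follow Rogers [15] and fix a Gödel numbering $\varphi$. Let $\mathcal R$ be the set of total recursive functions, let $[k]=\{1,\dots,k\}$, and let $\langle\dots\rangle$ be a recursive coding of tuples. Total functions are identified with infinite strings over $\mathbb N$. We write $\sigma\sqsubseteq\sigma'$ if $\sigma$ is a prefix of $\sigma'$. Throughout, $1\le m\le n$ and $d=n-m$. Constants in asymptotic notation may depend on $m$ and $n$.

### 2.1. Finite Frequency Learning

An *$n$-ary learner* is an algorithm that reads $n$ functions value by value and may halt with an $n$-tuple of programs. Halting is equivalent to the finite convergence used in [5].

**Definition 2.1 (Kinber et al. [3]).** A class $\mathcal U\subseteq\mathcal R$ belongs to $FIN^{(m,n)}$ if there is an $n$-ary learner such that, for all pairwise different $f_1,\dots,f_n\in\mathcal U$,

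(1) the learner halts with some output $(p_1,\dots,p_n)$, and

(2) $\varphi_{p_i}=f_i$ for at least $m$ values of $i$.

Every class belongs to $FIN^{(0,k)}$ by convention. For a numbering $\psi$, the type $MIN\text{-}FIN_\psi^{(m,n)}$ of [5] is defined in the same way, except that $p_i$ counts as correct only if it is the least $\psi$-program for $f_i$.

### 2.2. The Simulation Game

Fix $k\ge1$. A *group* is a subset of $[k]$ of size $\min(n,k)$. A *token* is a pair $(D,i)$, where $D$ is a group and $i\in D$ is the token's *coordinate*. It stands for the program proposed for the $i$th function when the given learner is run on the functions indexed by $D$. For each $i\in[k]$ there is also a *marker*, which stands for the simulating program. Tokens and markers are called *pieces*.

**Definition 2.2.** In the game $\Gamma(m,n,k,b)$, the *adversary* owns the tokens and the *simulator* owns the markers. Each piece holds a finite string, initially empty. The pieces are visited forever in a fixed cyclic order, and at each visit the owner may extend the string.

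Let $g=(g_1,\dots,g_k)$ be a tuple of infinite strings. A piece with coordinate $i$ is *wrong* for $g$ if its limit, which may be finite, differs from $g_i$. The tuple $g$ is *admissible* if every group has at most $d$ wrong tokens. The simulator wins if at most $b$ markers are wrong for every admissible $g$. Otherwise the adversary wins.

The *outcome* of a play is the set of pairs of pieces, not necessarily distinct, that have the same infinite limit. The winner is computable from the outcome, since all that matters about $g_i$ is which pieces converge to it.

A *pattern* is a set $C$ of tokens that omits at most $d$ tokens of each group. We write $C_i$ for the set of its tokens with coordinate $i$. Let $\beta=(\beta_1,\dots,\beta_k)$ consist of finite strings of a common length. The pair $(C,\beta)$ is *confirmed* once, for every $i$, all tokens in $C_i$ extend $\beta_i$.

**Lemma 1.** *Let $k\ge n>2d$. If $(C,\beta)$ is confirmed and $g$ is admissible, then $\beta_i\not\sqsubseteq g_i$ for at most $2d$ coordinates $i$.*

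**Proof.** A token with such a coordinate is wrong or is omitted by $C$. Every group has at most $2d$ tokens of this kind, and any $2d+1$ coordinates lie in a common group. □

We need the following classical result.

**Theorem 1 (Büchi and Landweber [10]).** *Consider an infinite two-player game of perfect information on a finite graph, in which the winner is determined by the set of edges used infinitely often. One player has a finite-state winning strategy. This player and the strategy can be computed.*

### 2.3. Sparse Trees

A *$(c,r)$-tree* is a complete $c$-ary tree of depth $r$ whose nodes other than the root have labels in $[k]$. Siblings must have different labels, and so must the nodes on any path from the root.

For $Y\subseteq[k]$, define $\rho_Y(v)$ recursively as the largest $q\ge0$ such that $v$ or a descendant of $v$ has $q$ children $u$ with labels in $Y$ and $\rho_Y(u)\ge q-1$. This quantity is at most $|Y|$, is monotone in $Y$, and does not increase from parent to child.

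**Definition 2.3.** A tree is *sparse* if $\rho_Y(\mathrm{root})\le d$ whenever $|Y|\le n$. For $d\ge1$, let $\tau_{m,n}(k)$ be the largest $c$ for which a sparse $(c,c)$-tree exists.

Note that $1\le\tau_{m,n}(k)\le k$.

## 3. Results

We first solve the inclusion problem. Then we express the number of errors in terms of sparse trees and derive the classification. We finish with an explicit small case and with minimal programs.

**Theorem 2.** *Let $0\le b\le k$.*

*(1) One player has a recursive winning strategy in $\Gamma(m,n,k,b)$, and this player can be computed from $m,n,k,b$.*

*(2) $FIN^{(m,n)}\subseteq FIN^{(k-b,k)}$ if and only if this player is the simulator.*

*Hence the inclusion problem is decidable.*

**Proof.** Parts I and II prove Assertion (1). Parts III and IV prove Assertion (2).

*Part I. A game on a finite graph.* A *point* is a function $z\colon[0,r)\to\mathbb N$, with $r\ge0$ rational, whose domain splits into finitely many rational intervals $[s,t)$ on each of which it is constant. Its *height* is $|z|=r$. Points are ordered by extension, and "below" will mean $\sqsubseteq$. Any two points have a greatest common lower bound $z\wedge z'$. The points of integer height form a recursive copy of the tree of finite strings over $\mathbb N$, and we identify the two.

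A *position* assigns a point $x_p$ to every piece $p$. Its *vertices* are the empty function and all points $x_p\wedge x_q$, where $p=q$ is allowed. They form a finite rooted tree. The *shape* of the position is the isomorphism type of this tree, labelled with the pieces. There are finitely many shapes.

Suppose that $p$ moves to $z\sqsupseteq x_p$. Let $z_0$ be the highest point that is below $z$ and below some piece of the old position. The move *branches off* if $z\ne z_0$. Its *type* records whether it branches off, together with the vertex equal to $z_0$ or the edge whose interior contains $z_0$. The old shape and the type determine the new shape.

The possible types depend only on the shape and on $p$, because edges are dense and every point has infinitely many directions of extension. Furthermore, every possible type can be realized effectively under the following rule.

(∗) A move that branches off gains height at least 1. A move that ends inside an edge ends at most 1 below the upper end of that edge.

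We thus obtain a game on a finite graph. Its nodes are the shapes together with the piece to be visited, and its edges are the types.

In a play, call a pair $(q,r)$ of pieces *frozen* if either $q=r$ and this piece changes its point only finitely often, or $x_q$ and $x_r$ become incomparable. Then $x_q\wedge x_r$ is eventually constant, and we call its final value a *frozen point*. A piece $p$ is *free* if there is no frozen pair $(q,r)$ with $x_p\sqsubseteq x_q\wedge x_r$ from some time on.

The *formal outcome* is the set of pairs of free pieces that are always comparable. It depends only on which edges of the finite graph are used infinitely often. We declare the winner by applying the rule of $\Gamma$ to the formal outcome. By Theorem 1, we can compute a player who wins this game, and a finite-state winning strategy.

*Part II. Transfer to $\Gamma$.* This player plays $\Gamma$ as follows. It reads the opponent's strings as points. It moves its own pieces among the points according to its strategy and (∗), and announces for each piece the restriction of $x_p$ to height $\lfloor|x_p|\rfloor$.

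We claim that a piece is free if and only if its height is unbounded. The outcome then equals the formal outcome, and Assertion (1) follows.

A piece that is not free has bounded height. Suppose that the set $Z$ of free pieces of bounded height is nonempty, and let $L$ bound their heights. Free pieces move infinitely often. So the pieces in $Z$ belong to our player, and by (∗) they branch off only finitely often. Choose a time $t_0$ after which

(a) every frozen pair has reached its frozen point;

(b) a piece is below a frozen point if and only if it is not free;

(c) no piece in $Z$ branches off;

(d) all free pieces outside $Z$ have height greater than $L+1$.

Condition (b) can be met because a piece that has ceased to be below a fixed point never returns below it.

Consider the first later move that takes some $p\in Z$ to a point $z$ that is below none of the points occupied by $Z$ at time $t_0$. Such a move exists, since a piece at a maximal one of these points must move again. By (c), $z$ is below some vertex of the position preceding this move. Let $v$ be the lowest such vertex.

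Since $x_p\sqsubseteq v$, condition (b) shows that $v$ is not below a frozen point. Thus $v$ is not the meet of two incomparable pieces, and so $v=x_q$ for a free piece $q$. The choice of the move gives $q\notin Z$. Hence $|z|\ge|v|-1>L$ by (∗) and (d), a contradiction.

*Part III. Simulation.* Suppose that the simulator has a recursive winning strategy, and let $\mathcal U\in FIN^{(m,n)}$. Finite classes are learnable without errors, so let $\mathcal U$ be infinite.

Given pairwise different $f_1,\dots,f_k\in\mathcal U$, run the $(m,n)$-learner on every group. If $k<n$, first search among $n$ fixed members of $\mathcal U$ for $n-k$ that differ from all inputs, and append them. We obtain a program for each token, with at most $d$ wrong programs per group.

At its $t$th visit, let each token hold the longest initial segment of length at most $t$ whose values its program computes within $t$ steps. Let the simulator reply by its strategy. Programs for the limits of the markers can be written down at once, and we output them. Since $(f_1,\dots,f_k)$ is admissible, at most $b$ of them are wrong.

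*Part IV. Diagonalization.* Suppose that the adversary has a recursive winning strategy. Let $S_0,S_1,\dots$ enumerate the $k$-ary learners. For $a,w\in\mathbb N$, run $S_a$ on the functions $\langle a,w,i\rangle0^\infty$, $i\in[k]$. If it never halts, call these functions $f_i^{a,w}$.

Suppose that it halts after $\ell$ steps with $(p_1,\dots,p_k)$. Let marker $i$ spell out $x\mapsto\varphi_{p_i}(\ell+1+x)$ in the manner of Part III, and let the adversary reply. There is an admissible $g$ for which more than $b$ markers are wrong. We may take $g$ recursive, since a component that is not the limit of any piece can be replaced by a constant function with the same property. Put
$$f_i^{a,w}=\langle a,w,i\rangle\,0^\ell\,g_i .$$
In both cases, $S_a$ fails to learn $k-b$ of the functions $f_1^{a,w},\dots,f_k^{a,w}$.

Let $\pi(a,w,D,i)$ be the program that prints $\langle a,w,i\rangle$, then one zero for each step of $S_a$, and then, if $S_a$ halts, the string of token $(D,i)$. It can be found effectively. In every group, at most $d$ of these programs fail to compute the corresponding $f_i^{a,w}$.

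Inductively, let $w_a$ encode a table of programs for all $f_i^{a',w_{a'}}$ with $a'<a$. Then $\mathcal U=\{f_i^{a,w_a}\mid a\in\mathbb N,\ i\in[k]\}$ is not in $FIN^{(k-b,k)}$.

An $(m,n)$-learner for $\mathcal U$ reads the first values of its inputs and finds the largest $a$ that occurs. It answers the inputs with smaller $a$ from the table $w_a$. The coordinates $i$ of the remaining inputs lie in some group $D$, and it answers these inputs with $\pi(a,w_a,D,i)$. It makes at most $d$ errors. □

**Theorem 3.** *Let $k\ge n>2d\ge2$. Then*
$$\tau_{m,n}(k)\le E_{m,n}(k)\le36\,d\,\tau_{m,n}(k).$$

**Proof.** Write $\tau=\tau_{m,n}(k)$. By Theorem 2, it suffices to give strategies in $\Gamma$. Part I treats the adversary, and Parts II–IV treat the simulator.

*Part I. The lower bound.* The adversary descends a sparse $(\tau,\tau)$-tree. It maintains a current node $v$, strings $\gamma_1,\dots,\gamma_k$, and a set of *lost* tokens. Initially $v$ is the root, the strings are empty, and no token is lost. Let $\lambda(D)$ count the lost tokens of $D$. On arrival at $v$, each token $(D,i)$ that is not lost holds a prefix of $\gamma_i$, and
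$$\lambda(D)+\rho_D(v)\le d\quad\text{for every group }D. \tag{1}$$

For a group $D$, put $q=d-\lambda(D)$. By (1), at most $q$ children $u$ of $v$ have a label $i\in D$ and satisfy $\rho_D(u)\ge q$. The corresponding tokens $(D,i)$ *rest*. All tokens that are neither lost nor resting grow along $\gamma_i0^\infty$. If this continues forever, then $(\gamma_i0^\infty)_{i\in[k]}$ is admissible.

At an inner node, therefore, either $\tau$ markers end up wrong, or marker $i$ comes to extend $\gamma_i0$ for the label $i$ of some child $u$. In the latter case the adversary passes to $u$. It declares lost all tokens with coordinate $i$ that were not resting, and it replaces $\gamma_i$ by $\gamma_i1$. It appends enough zeros to the other $\gamma_j$ to cover the tokens that have grown. If $\lambda(D)$ increases, then it increases by one and $\rho_D(u)\le q-1$. So (1) is preserved.

If a leaf is reached, the tokens that are not lost grow forever. The $\tau$ markers named on the path are then wrong for the resulting admissible tuple. Thus $E_{m,n}(k)\ge\tau$.

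*Part II. A rank.* A *state* is a pair $Q=(A,K)$, where $A\subseteq[k]$ and $K$ is a set of tokens with coordinates in $A$ that contains at most $d$ tokens of each group. For a pattern $C$ and a coordinate $i$, put
$$Q*(C,i)=(A\cup\{i\},\,K\cup C_i).$$
We regard this as *defined* if $i\notin A$, $C\cap K=\emptyset$, and the resulting pair is a state.

Let $h(Q)$ be the maximum of $1+\min_{i\in B}h(Q*(C,i))$ over all patterns $C$ and all sets $B$ of $\tau+1$ coordinates for which these successors are defined. Put $h(Q)=0$ if there is no such choice. The recursion terminates because $A$ grows.

We claim that $h(\emptyset,\emptyset)\le\tau$. Otherwise, unfolding the recursion gives a $(\tau+1,\tau+1)$-tree with a state $(A_v,K_v)$ at every node and a pattern at every inner node. We show by induction on $q$ that, for every group $D$,
$$\rho_D(v)\ge q\quad\text{implies that $K_v$ contains at most $d-q$ tokens of $D$.}$$
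This is clear for $q=0$. For $q\ge1$, some node $w$, equal to $v$ or descending from it, has $q$ children with labels in $D$ whose states contain at most $d-q+1$ tokens of $D$. Let $C$ be the pattern at $w$. If $(D,i)\in C$ for one of these labels $i$, then $K_w$ contains at most $d-q$ tokens of $D$. Otherwise $C$ omits these $q$ tokens in addition to those in $K_w$, which gives the same bound. Since $K_v\subseteq K_w$, the induction is complete. So the tree is sparse, contrary to the definition of $\tau$.

Call $i$ *critical* for $(Q,C)$ if $Q*(C,i)$ is defined and $h(Q*(C,i))\ge h(Q)$. By the definition of $h$, at most $\tau$ coordinates are critical.

*Part III. The strategy.* The simulator would like to avoid the coordinates that are critical for the state formed by its past mistakes. However, it knows these mistakes only up to $2d$ coordinates. We overcome this by averaging over subsets of the mistakes.

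The simulator works in rounds $t=1,2,\dots$. In round $t$ it waits for a confirmed pair $(C^t,\beta^t)$ with strings of length $t$. It then *skips* certain coordinates. For every other coordinate $i$, it extends marker $i$ to $\beta_i^t$, provided that the marker holds a prefix of $\beta_i^t$.

For a $k$-tuple $\beta$ of finite or infinite strings, let $R_t(\beta)$ consist of the pairs $(s,i)$ such that $s<t$ and $s$ is the first round after which marker $i$ is not a prefix of $\beta_i$.

Given a finite set $R$ of pairs $(s,i)$ and a set $Z\subseteq[k]$, we compute a state $Q(R,Z)$ as follows. Start with $Q=(\emptyset,\emptyset)$, and go lexicographically through the pairs $(s,i)\in R$ with $i\in Z$. If $Q*(C^s,i)$ is defined and $i$ is not critical for $(Q,C^s)$, then *accept* the pair and replace $Q$ by $Q*(C^s,i)$. Each acceptance lowers $h$, so at most $\tau$ pairs are accepted.

Let $Z$ contain each coordinate independently with probability $p=1/(8d)$. In round $t$, the simulator skips $i$ if
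$$\Pr\bigl[\,i\text{ is critical for }(Q(R_t(\beta^t),Z),C^t)\,\bigr]>1/2 .$$
These probabilities are finite sums, which the simulator computes deterministically. They add up to at most $\tau$. Hence at most $2\tau$ coordinates are skipped in each round.

*Part IV. Counting the errors.* Let $g$ be admissible. The tokens that are not wrong form a pattern, so every round takes place. Put $W_t=\{i\mid\beta_i^t\not\sqsubseteq g_i\}$. Lemma 1 gives $|W_t|\le2d$. Before round $t$, all markers have length less than $t$. Therefore $R_t(g)$ and $R_t(\beta^t)$ contain the same pairs with coordinates outside $W_t$.

Let $R=\bigcup_tR_t(g)$ and fix $(t,i)\in R$. Marker $i$ moved in round $t$. So $i\in W_t$, the coordinate $i$ was not skipped, and it occurs in neither $R_t(g)$ nor $R_t(\beta^t)$. Consider the events

(A) $i\in Z$;

(B) $Z\cap W_t\subseteq\{i\}$;

(C) $i$ is not critical for $(Q(R_t(\beta^t),Z),C^t)$.

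Events (B) and (C) depend only on $Z\setminus\{i\}$. Thus all three hold with probability at least
$$p\,(1-2dp-1/2)=1/(32d).$$

Suppose that they hold. Any other pair $(t,j)\in R$ has $j\in W_t$, and hence $j\notin Z$. So the computation of $Q(R,Z)$ meets $(t,i)$ in the state
$$Q=(A,K)=Q(R_t(g),Z)=Q(R_t(\beta^t),Z),$$
and $i\notin A$. Each token of $K$ has a coordinate $j\notin W_t$ and extends a string $\beta_j^s\not\sqsubseteq g_j$ with $s<t$. It cannot also extend $\beta_j^t\sqsubseteq g_j$. Hence $C^t\cap K=\emptyset$.

All tokens of $K\cup C_i^t$ are wrong for $g$, so this set contains at most $d$ tokens of each group. Thus $Q*(C^t,i)$ is defined, and by (C) the pair $(t,i)$ is accepted. Taking the expected number of accepted pairs, we obtain $|R|\le32d\tau$.

Every wrong marker that does not occur in $R$ stops at a finite prefix of $g_i$. In a sufficiently late round $t$, none of these markers moves. Each of them is then skipped or has its coordinate in $W_t$. Altogether, at most $32d\tau+2\tau+2d\le36d\tau$ markers are wrong. □

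We can now prove the main result.

**Theorem 4.** *Let $d\ge1$ and $k\ge n$. Put $T=(d+1)(d+2)/2$ and $N=\lfloor\mathrm e\,(d+1)!\rfloor-1$. Let $\nu\ge0$ be least such that $n\ge(\nu+1)+(\nu+2)+\dots+(d+1)$.*

*(1) If $n\le2d$, then $E_{m,n}(k)\ge k-k/\lfloor n/m\rfloor\ge k/2$.*

*(2) If $2d<n<T$, then $1\le\nu\le d-1$ and $\lfloor\sqrt k\rfloor\le E_{m,n}(k)=O(k^{\nu/(\nu+1)})$.*

*(3) If $T\le n<N$, then $E_{m,n}(k)=\Theta(\log k/\log\log k)$.*

*(4) If $n\ge N$, then $E_{m,n}(k)\le36d^2$.*

**Proof.** Part I proves Assertion (1). In the other cases $n>2d$, so by Theorem 3 it suffices to estimate $\tau=\tau_{m,n}(k)$. Note that $n>2d$ gives $\nu\le d-1$, and that $\nu=0$ exactly if $n\ge T$.

*Part I. Frequencies up to $1/2$.* Let $j=\lfloor n/m\rfloor\ge2$. The adversary splits the tokens of every group into $j$ parts of size at least $m$, and lets part $a$ write $a^\infty$. Each of the $j$ tuples $(a^\infty,\dots,a^\infty)$ is admissible. For one of them, at most $k/j$ markers are correct.

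*Part II. The factorial threshold.* Put $N_0=0$ and $N_q=q(1+N_{q-1})$. For $q\ge1$ we have
$$N_q=q!\sum_{a=0}^{q-1}\frac1{a!}=\lfloor\mathrm e\,q!\rfloor-1 ,$$
so $N=N_{d+1}$. In a $(c,c)$-tree with $c>d$, select $d+1$ children of the root, then $d$ children of each of them, and so on. This selects $N$ nodes, and the set $Y$ of their labels satisfies $\rho_Y(\mathrm{root})\ge d+1$. Hence $n\ge N$ implies $\tau\le d$. This proves Assertion (4).

If $c^{c+1}\le k$, we can give all nodes of a $(c,c)$-tree different labels. By induction, $\rho_Y(v)\ge q$ implies that at least $N_q$ proper descendants of $v$ have labels in $Y$. So this tree is sparse when $n<N$, and then $\tau=\Omega(\log k/\log\log k)$.

*Part III. The quadratic threshold.* Let $c=\lfloor\sqrt k\rfloor$, and take disjoint sets $B_1,\dots,B_c\subseteq[k]$ of size $c$. Label every set of siblings at depth $\ell$ by $B_\ell$. By induction, if $v$ has depth $\ell$ and $\rho_Y(v)\ge q$, then $Y$ has at least $q+(q-1)+\dots+1$ elements in $B_{\ell+1}\cup\dots\cup B_c$. So this tree is sparse when $n<T$, and then $\tau\ge\lfloor\sqrt k\rfloor$.

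*Part IV. The upper bounds.* Take a sparse $(c,c)$-tree with $c=\tau$. We may assume that $c>d^2$. Put $n_q=q$ for $q\le\nu+1$, and $n_q=n_{q-1}+q$ for larger $q$. Then $n_{d+1}\le n$. For $1\le q\le d+1$, define
$$F_q(v)=\{Y\subseteq[k]\;:\;|Y|\le n_q,\ \rho_Y(v)\ge q\}.$$
These families have at most $(k+1)^n$ members, and they can only shrink from parent to child. Sparseness gives $F_{d+1}(\mathrm{root})=\emptyset$. We construct a short path to a leaf in two phases, stopping as soon as a leaf is reached.

For the first phase, suppose that $v$ is an inner node with $F_q(v)=\emptyset$, where $q\ge\nu+2$. No set $Y$ belongs to $F_{q-1}(u)$ for $q$ children $u$, since adding their labels to $Y$ would give a member of $F_q(v)$. Hence some child $u$ satisfies
$$|F_{q-1}(u)|\le\frac dc\,|F_{q-1}(v)|\le\frac{|F_{q-1}(v)|}{\sqrt c}.$$
Repeating this step empties $F_{q-1}$ within $O(\log k/\log c)$ steps. We do so for $q=d+1,\dots,\nu+2$, after which $F_{\nu+1}$ is empty. If $\nu=0$, we have reached a leaf, because $F_1$ is nonempty at every inner node.

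For the second phase, let $\nu\ge1$ and let $v$ be an inner node with $F_{\nu+1}(v)=\emptyset$. Let $B$ be the set of labels of its children, and let $u_y$ be the child labelled $y$. For $1\le q\le\nu+1$, let $\alpha_q$ be the fraction of $q$-element subsets of $B$ that lie outside $F_q(v)$. Then $\alpha_1=0$ and $\alpha_{\nu+1}=1$. So some $q\le\nu$ satisfies
$$\frac{\alpha_{q+1}}{(q+1)!}-\frac{\alpha_q}{q!}\ge\delta,\qquad\text{where }\delta=\frac1{\nu\,(\nu+1)!}.$$

If a $(q+1)$-element set $X\subseteq B$ is not in $F_{q+1}(v)$, then $X\setminus\{y\}\notin F_q(u_y)$ for at least one $y\in X$. Choose $y\in B$ and a $q$-element set $Y\subseteq B\setminus\{y\}$ uniformly at random. Then $Y\notin F_q(u_y)$ has probability at least $\alpha_{q+1}/(q+1)$, whereas $Y\notin F_q(v)$ has probability $\alpha_q$. Therefore
$$\Pr\bigl[Y\in F_q(v)\setminus F_q(u_y)\bigr]\ge\frac{\alpha_{q+1}}{q+1}-\alpha_q\ge\delta .$$
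We can thus pass to a child at which $F_q$ has lost at least $\delta\binom{c-1}q$ members. Since $F_q$ has at most $\binom kq$ members, each $q$ is used $O((k/c)^q)$ times.

Every leaf has depth $c$. For $\nu=0$ we obtain $c=O(\log k/\log c)$, and hence $c=O(\log k/\log\log k)$. For $\nu\ge1$ we obtain $c=O(\log k+(k/c)^\nu)$, and hence $c=O(k^{\nu/(\nu+1)})$. □

For example, with two errors, $E_{2,4}$ is linear and $E_{3,5}(k)=\Theta(\sqrt k)$. The pairs from $(4,6)$ to $(12,14)$ give $\Theta(\log k/\log\log k)$, and $E_{13,15}$ is bounded. With one error, $E_{2,3}(k)=\Theta(\log k/\log\log k)$, and the first bounded case has a small explicit bound.

**Theorem 5.** *$FIN^{(3,4)}\subseteq FIN^{(k-2,k)}$ for every $k\ge4$.*

**Proof.** Call a coordinate $i$ *doubtful* for a pattern $C$ if there is a $j\ne i$ such that $(D,i)\notin C$ for all groups $D\supseteq\{i,j\}$. At most one coordinate is doubtful, because two of them and their witnesses fit into one group.

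The simulator eventually processes every confirmed pair $(C,\beta)$. For each $i$ that is not doubtful for $C$, it extends marker $i$ to $\beta_i$ if the marker holds a prefix of $\beta_i$.

Let $g$ be admissible, and let $C^*$ be the pattern of tokens that are not wrong. Call marker $i$ *spoiled* if it ceases to be a prefix of $g_i$. A marker that is neither spoiled nor doubtful for $C^*$ converges to $g_i$. So we may assume that at least two markers are spoiled.

Among the pairs that spoil a marker, take $(C',\beta')$ with the longest strings, and let it spoil $j$. Let $i\ne j$ be spoiled by $(C,\beta)$. Since $i$ is not doubtful for $C$, some group $D\supseteq\{i,j\}$ has $(D,i)\in C$. This token is wrong. Hence $(D,j)$ is not wrong, and so $(D,j)\notin C'$. Consequently $(D,i)\in C'$, which gives $\beta_i\sqsubseteq\beta'_i$ and $\beta'_i\not\sqsubseteq g_i$. By Lemma 1, only $i$ and $j$ are spoiled.

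In every group containing $i$ and $j$, one of the two corresponding tokens lies in $C'$ and is therefore wrong. All other tokens of that group lie in $C^*$. Any third coordinate fits into such a group together with any proposed witness, so it is not doubtful for $C^*$. Thus only two markers are wrong. □

Finally, we turn to the model of [5]. There each function has exactly one correct program, and the limit of amplification can be found for all frequencies. Its possible values $1,1/2,1/3,\dots$ are also the breakpoints of Pitt's [16] hierarchy for probabilistic learning in the limit.

**Theorem 6.** *Let $j=\lfloor n/m\rfloor$ and $k\ge n$.*

*(1) There is an $h\ge k/j-O(\sqrt{k\log k})$ such that $MIN\text{-}FIN_\psi^{(m,n)}\subseteq MIN\text{-}FIN_\psi^{(h,k)}$ for every numbering $\psi$.*

*(2) For some numbering $\psi$, this inclusion fails whenever $k/j<h\le k$.*

**Proof.** For Assertion (1), run the given learner on all groups. Let $\Sigma_i$ consist of the programs proposed for coordinate $i$ and a dummy symbol. Let $V$ be the set of vectors in $\prod_i\Sigma_i$ that agree with the answer on each group in at least $m$ places. The vector of minimal programs has at most $d$ entries that were never proposed. Replacing them by the dummy gives a member of $V$.

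It suffices to show that some vector agrees with every member of $V$ in $k/j-O(\sqrt{k\log k})$ places. The best vector can be found by exhaustive search, and the dummy entries cost at most $d$ agreements.

We use Natarajan's lemma [17]. Suppose that $|\Sigma_i|\le L$ for all $i$, and that no projection of $V$ to $n$ coordinates contains a product of $n$ two-element sets. Then $|V|\le(kL^2)^{n-1}$. The hypothesis holds with $L=k^n+1$, since such a product contains a vector that differs everywhere from the answer on those coordinates. So $\log|V|=O(\log k)$.

Take any distribution on $V$, and let $p_i$ be the largest probability of a value at coordinate $i$. If $p_i\le1/j$, then $j+1$ independent samples are pairwise different at $i$ with probability at least
$$\prod_{a=1}^j(1-ap_i)\ge j^{1-j}(1-jp_i).$$
The last expression is trivially a lower bound for this probability if $p_i>1/j$, too. Since $(j+1)m>n$, the samples are pairwise different at fewer than $n$ coordinates. Summing over $i$ gives $\sum_ip_i\ge k/j-O(1)$.

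By the minimax theorem, there is a random vector whose expected agreement with every member of $V$ is at least $k/j-O(1)$. Only its marginals matter, so we may choose its coordinates independently. Hoeffding's inequality and a union bound over $V$ now give the required vector.

For Assertion (2), run $S_a$ on the functions $\langle a,w,i\rangle0^\infty$, $i\in[k]$, as in Theorem 2. For $0\le r<j$, the $\psi$-program $j\langle a,w,i\rangle+r$ prints $\langle a,w,i\rangle$ and then prints zeros as long as $S_a$ runs. If $S_a$ halts, let $r_0$ be the least residue modulo $j$ that occurs at most $k/j$ times among its answers. The programs with $r=r_0$ continue to print zeros, and the others stop. If $S_a$ never halts, put $r_0=0$. All remaining $\psi$-programs are nowhere defined.

In both cases the minimal programs have residue $r_0$, and $S_a$ finds at most $k/j$ of them. As before, form the class of all $\langle a,w_a,i\rangle0^\infty$, where $w_a$ lists the minimal programs of the functions with smaller $a$. An $(m,n)$-learner splits its input positions into $j$ parts of size at least $m$. It uses the table wherever possible, and otherwise guesses residue $r$ in part $r$. One part is answered entirely correctly. □

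## 4. Conclusions and Open Problems

The inclusion problem for finite frequency learning is decidable, and exactly the frequencies above $1/2$ can be amplified towards 1. For a learner making $d$ errors on $n$ functions, the cost of amplification changes at a linear, a quadratic, and a factorial value of $n$.

Two quantitative questions remain open. First, the bounds in Theorem 4(2) match only for $n=T-1$, and we do not know the exact order for smaller $n>2d$. Second, for $m\le n/2$ the best attainable frequency lies between $m/n$ and $1/\lfloor n/m\rfloor$. Theorem 6 shows that the upper value is approached for minimal programs. We do not know its value for arbitrary programs unless $m$ divides $n$.
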